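\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcounter{head}
\def\thehead{\arabic{head}}
\def\head#1{\vskip\baselineskip\noindent\refstepcounter{head}\textbf{\large\thehead. #1:~}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{{\cal P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\ii{{\rm i}}
\def\norm#1{\left\|#1\right\|}
\def\tn#1{\|#1\|_{\mathbb T}}

\begin{document}

\begin{center}
{\Large\bf A Local Limit Theorem for Products of\\ Random Matrices Close to the Identity}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\it
We study products of $N$ real $d\times d$ matrices $1+\sqrt{\tau/N}\,X_n$, $d\ge2$, where the elements of the $X_n$ are independent, identically distributed and bounded, with mean zero and variance one. No density and no Diophantine condition is assumed. We prove that the product, normalized to unit determinant, obeys a local limit theorem with an expansion to all orders in $N^{-1/2}$, on balls of radius down to $\exp(-cN^{1/3}/\log^4N)$. If $d\ge3$ and the distribution of the elements has an atom, as it does for random signs, the theorem holds down to radius $e^{-cN}$. In that case the range is optimal up to the value of $c$.
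\end{abstract}

\head{Introduction}\label{sIntro}
A long product of independent random matrices, each close to the identity, behaves like a diffusion on the general linear group. Jackson, Lautrup, Johansen and Nielsen \cite{JLJN} considered
\begin{align}\label{eProduct}
Y_N=(1+\eps X_1)(1+\eps X_2)\cdots(1+\eps X_N),\qquad \eps=\sqrt{\tau/N},
\end{align}
where $\tau>0$ and all elements of the real $d\times d$ matrices $X_n$ are drawn independently from one distribution of compact support, mean zero and variance one. They derived a diffusion equation for the limiting density $\P(Y)$ and solved it for $d=2$. Convergence in distribution follows from classical theorems \cite{Wehn,Berger}, and further formulas for heat kernels on such groups are given in \cite{Mori,Shimada}.

Our purpose is to determine how accurately, and on how small a scale, $\P$ describes the finite product. The analogy with sums suggests a poor answer. A normalized sum of $N$ matrices of random signs lives on a lattice of mesh of order $N^{-1/2}$, and no density describes it below that scale. We shall see that the product is far smoother in every direction except that of its determinant.

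Let $G^+$ be the group of real $d\times d$ matrices with positive determinant, let $G=SL(d,\R)$, and let $q=d^2-1$. For $Y\in G^+$ put $\bar Y=(\det Y)^{-1/d}Y\in G$. For large $N$ we have $Y_N\in G^+$. Let
$B_\delta=\{e^Z:{\rm tr}\,Z=0,\ |Z|\le\delta\}$, where $|Z|$ is the Euclidean norm and $\delta$ is at most a small constant $\delta_0(d)$. Its Haar measure $|B_\delta|$ is of order $\delta^q$. Finally, put
\begin{align}\label{eL}
L=\begin{cases}
N&\text{if $d\ge3$ and the distribution has an atom,}\\
N^{1/3}(\log N)^{-4}&\text{otherwise.}
\end{cases}
\end{align}

\begin{theorem}\label{tMain}
Fix $d\ge2$, $\tau>0$ and a distribution as above. Let $\P_0=\P,\P_1,\P_2,\dots$ be the smooth functions on $G^+$ given by \eqref{ePj} at $u=\tau$. There is $c_0>0$, and for every $m\ge0$ there is $C_m$, such that
\begin{multline}\label{eMain}
\Big|\,\E\big[(\det Y_N)^{\ii\vartheta}\,{\bf 1}(\bar Y_N\in gB_\delta)\big]
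-\sum_{j=0}^m\eps^j\int_{\bar Y\in gB_\delta}(\det Y)^{\ii\vartheta}\,\P_j(Y)\,dY\Big|\\
\le C_m(1+|\vartheta|)^{C_m}\,\eps^{m+1}\,|B_\delta|
\end{multline}
for all $N\ge C_m$, $g\in G$, $\vartheta\in\R$ and $e^{-c_0L}\le\delta\le\delta_0$.

If the distribution has an atom, there is $C$ such that, for $\delta=e^{-CN}$, the ratio $\sup_g{\rm Prob}(\bar Y_N\in gB_\delta)/|B_\delta|$ tends to infinity. Thus \eqref{eMain} fails at that scale.
\end{theorem}

For $\vartheta=0$ and $m=0$, the probability per unit volume of each such ball agrees with its limiting value up to $O(N^{-1/2})$. If the third moment of the elements vanishes, then $\P_1=0$ and the error is $O(1/N)$. For $d=2$ the leading term is given by the density found in \cite{JLJN}. Integration over $\vartheta$ gives the joint expansion with any Schwartz function of $\log\det Y_N$. The determinant itself cannot be resolved on such fine scales: for a finitely supported distribution it takes only polynomially many values.

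Expansions for fixed smooth test functions go back to Talay and Tubaro \cite{TT}. The results for densities or total variation known to us require the steps to have a density or an absolutely continuous component \cite{KM,Rey,GK}. For a step distribution that does not depend on $N$, the limit is of a different kind. There Bougerol \cite{Bougerol} proved a local theorem for spread-out steps. Kogler \cite{Kogler} treated certain discrete steps on symmetric spaces, using spectral gaps which rest on algebraic or Diophantine hypotheses \cite{Bourgain,BISG}. The recent local theorems \cite{GQX,Hafouta} concern the logarithm of a norm rather than the matrix. Without arithmetic hypotheses, Varj\'u \cite{Varju} proved a polylogarithmic gap on compact semisimple groups, which leads to stretched exponential scales. We know of no earlier local theorem for \eqref{eProduct} that admits discrete elements.

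Our starting point is that resampling a single matrix element, and then taking commutators, produces exactly unipotent matrices. We exploit these with four borrowed methods: the Solovay--Kitaev iteration \cite{DN}, Konyagin's argument on geometric progressions \cite{Konyagin} (see also \cite{BV}), the Burger--Shalom proof of relative property (T) \cite{Burger,Shalom}, and Nash's smoothing argument \cite{Nash}. The Burger--Shalom proof must be modified, because our elementary matrices are all close to the identity. This corresponds to a polynomial ring without constant terms, for which property (T) fails; see Ozawa \cite{Ozawa}.

In section \ref{sDiffusion} we construct the $\P_j$ and prove the expansion for smooth test functions. In section \ref{sAverages} we state an inequality for the average over one factor and reduce it to a bound for elementary matrices. That bound is proved in sections \ref{sGeneral} and \ref{sAtom} for the two cases of \eqref{eL}. Section \ref{sLocal} completes the proof of Theorem \ref{tMain}. An arithmetic lemma is proved in the Appendix.

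Constants $C,c>0$ may change from line to line. They depend on $d$, $\tau$, the distribution, and any orders of differentiation or expansion under discussion. We always take $N$ large in terms of the same data. We write $\tn x$ for the distance from $x$ to the nearest integer.

\head{The diffusion equation and its corrections}\label{sDiffusion}
Let $\varrho(Y)=\max(\norm Y,\norm{Y^{-1}})$, and for smooth $F$ on $G^+$ put
\[
|F|_{k,p}=\max_{|\alpha|\le k}\ \sup_Y\ \varrho(Y)^{-p}|\partial^\alpha F(Y)|.
\]
Call a family of distributions $\sigma$ on $G^+$ \emph{tame} if there is $k$ such that, for every $p\ge0$, one has $|\sigma(F)|\le C_p|F|_{k,p}$ uniformly over the family. The chain rule and $\varrho(YY')\le\varrho(Y)\varrho(Y')$ show that the convolution of two tame families is tame.

Let $\mu$ be the law of $1+\eps X$. The mean of any fixed tensor power of $1+\eps X$, or of its inverse, is $1+O(\eps^2)$. Hence the measures $\mu^{*n}$, $n\le N$, have uniformly bounded moments of $\varrho$ and form a tame family. Define distributions supported at the identity by
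\[
A_j(F)=\frac1{j!}\,\E\,\frac{d^j}{ds^j}F(1+sX)\Big|_{s=0}.
\]
Then $A_0$ is the unit mass and $A_1=0$. By Taylor's formula, the family $\eps^{-M-1}(\mu-\sum_{j\le M}\eps^jA_j)$ is tame for each $M$.

Let $\P_0(u)$ be the law at time $u$ of the solution of the It\^o equation $dY=Y\,dW$, $Y(0)=1$, where $W$ is a matrix of independent standard Brownian motions. These laws are tame for $0\le u\le\tau$, and
\[
\partial_u\P_0=\P_0*A_2=A_2*\P_0.
\]
This is the diffusion equation of \cite{JLJN}. Define $\Gamma_j$ by the identity of formal series in the convolution algebra
\[
\log\sum_{j\ge0}\eps^jA_j=\eps^2\sum_{j\ge0}\eps^j\Gamma_j .
\]
Thus $\Gamma_0=A_2$, $\Gamma_1=A_3$ and $\Gamma_2=A_4-\frac12A_2*A_2$. The corrections are
\begin{align}\label{ePj}
\P_j(u)=\sum_{i=1}^j\int_0^u\P_0(u-u')*\Gamma_i*\P_{j-i}(u')\,du'\qquad(j\ge1).
\end{align}
Since $A_3(F)=\frac16\E[X_{11}^3]\sum_{ij}\partial_{ij}^3F(1)$, the first correction vanishes with the third moment.

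We have $\partial_u\P_j=\sum_{i=0}^j\Gamma_i*\P_{j-i}$, so $\P_j(u)$ and each of its $u$-derivatives are tame on $[0,\tau]$. The formal series $Q=\sum\eps^j\P_j$ therefore satisfies
\[
\sum_{l\ge0}\frac{\eps^{2l}}{l!}\,\partial_u^lQ=\Big(\sum_{j\ge0}\eps^jA_j\Big)*Q.
\]
Let $Q_M=\sum_{j\le M}\eps^j\P_j$. Because $A_1=0$, the terms omitted from $Q_M$ affect the difference of the two sides only from order $\eps^{M+3}$ on. By Taylor's formula, $\mu*Q_M(u)-Q_M(u+\eps^2)$ is therefore $\eps^{M+3}$ times a tame family for $0\le u\le\tau-\eps^2$. Now
\[
\sigma_M:=\mu^{*N}-Q_M(\tau)=\sum_{n=0}^{N-1}\mu^{*(N-1-n)}*\big[\mu*Q_M(n\eps^2)-Q_M((n+1)\eps^2)\big],
\]
and so
\begin{align}\label{eWeak}
\text{the family }\eps^{-M-1}\sigma_M\text{ is tame.}
\end{align}

Let ${\cal S}$ be the space of smooth functions on $G^+$ all of whose derivatives are $O(\varrho^{-p})$ for every $p$. It is preserved by convolution with tame distributions on either side. The heat kernel of an elliptic left-invariant operator on a connected Lie group obeys Gaussian bounds in the invariant distance, as do all its invariant derivatives \cite[Ch.~III]{Robinson}. Since $\varrho$ grows at most exponentially with this distance, $\P_0(u)$ has a density in ${\cal S}$, locally uniformly in $u>0$.

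By iterating \eqref{ePj}, we write $\P_j(\tau)$ as a finite sum of integrals of convolution products. Each product contains at most $j+1$ factors $\P_0(u_i)$, with $\sum u_i=\tau$, so one of the $u_i$ is at least $\tau/(j+1)$. Hence $\P_j(\tau)$ has a density in ${\cal S}$, which we denote by $\P_j(Y)$.

\head{Averages}\label{sAverages}
Let $\pi$ be any continuous unitary representation of $G^+$, and let $v$ be a smooth vector. The average over one factor is $T=\E\,\pi(1+\eps X)$. Put
\begin{gather*}
\eta^2=\norm v^2-\norm{Tv}^2=\E\norm{\pi(1+\eps X)v-Tv}^2,\\
\ell(h)=\norm{\pi(h)v-v},\qquad \omega(r)=\sup_{h\in B_r}\ell(h).
\end{gather*}
Note that $\ell(hh')\le\ell(h)+\ell(h')$ and $\ell(h^{-1})=\ell(h)$. Let $Z_1,\dots,Z_q$ be an orthonormal basis of the traceless matrices, and write $\norm{\nabla v}^2=\sum_a\norm{d\pi(Z_a)v}^2$. The following inequality says that a vector which loses little norm under $T$ varies slowly along $G$. In sections \ref{sAverages}--\ref{sAtom} no constant depends on $\pi$ or $v$.

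\begin{proposition}\label{pGap}
There is $C$ such that, for large $N$,
\begin{align}\label{eGap}
\omega(r)\le K\eta+\tfrac14\norm v+Ce^{-L}\norm{\nabla v}
\end{align}
holds for each of the two pairs $(K,r)$ given by
\begin{align*}
K_1&=C\sqrt{N/L},&r_1&=\exp(-\log^{10}N),\\
K_2&=\sqrt N/\log^6N,&r_2&=(\log N)^{-C}.
\end{align*}
\end{proposition}

\noindent\emph{Resampling one element.}
Let $x'$ be an independent copy of a matrix element, and let $X^{ij}$ be $X$ with its $(i,j)$ element replaced by $x'$. Each $X^{ij}$ has the law of $X$. Consider the event that $|x'-X_{ij}|\ge1$ for all $i,j$. Its probability is positive: we have $\E(x'-X_{11})^2=2$, and the conditions are independent given $x'$.

If the distribution has an atom $\alpha$, we require in addition that all elements of $X$ equal $\alpha$. The probability is still positive, since $\E(x'-\alpha)^2\ge1$.

The sum of $\norm{\pi(1+\eps X')v-Tv}^2$ over $X'=X$ and all $X'=X^{ij}$ has mean $(d^2+1)\eta^2$. We may therefore fix an outcome in the event for which this sum is at most $C\eta^2$. For that outcome define
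\begin{align}\label{eGen}
h_{ij}=(1+\eps X)^{-1}(1+\eps X^{ij})=1+t_{ij}\,b_ie_j^\top,
\end{align}
where $t_{ij}=\eps(x'-X_{ij})$ and $b_i=(1+\eps X)^{-1}e_i$. Then
\[
\ell(h_{ij})\le C\eta,\qquad \eps\le|t_{ij}|\le C\eps,\qquad b_i=e_i+O(\eps).
\]

For fixed $j$, the matrices $h_{ij}$ differ from the identity only in column $j$. Write such a matrix as $(y,a)$ if that column is $y+ae_j$ with $y\perp e_j$. The group law is $(y,a)(y',a')=(y'+a'y,aa')$. Put $U_j(y)=(y,1)$, so that $U_j(y)U_j(y')=U_j(y+y')$. With $[h,h']=h^{-1}h'^{-1}hh'$ we obtain
\begin{align}
h_{ij}^{-1}U_j(y)h_{ij}&=U_j(a_{ij}y),& a_{ij}&=1+t_{ij}(b_i)_j,\label{eDil}\\
[h_{ij},h_{jj}]&=U_j(y_{ij}),& y_{ij}&=t_{ij}t_{jj}\big((b_j)_j\,b_i-(b_i)_j\,b_j\big).\label{eCom}
\end{align}
In particular, $\ell(U_j(y_{ij}))\le C\eta$ and $y_{ij}=t_{ij}t_{jj}(e_i+O(\eps))$ for $i\ne j$.

Let $E_{ij}(s)=1+se_ie_j^\top=U_j(se_i)$ for $i\ne j$. In the next two sections we prove that, for all real $s$,
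\begin{align}\label{eKey}
\ell(E_{ij}(s))\le C\sqrt{N/L}\;\eta+Ce^{-L}\norm{\nabla v}+|s|\exp(\log^9N)\norm v.
\end{align}
We now deduce Proposition \ref{pGap} from this bound.

\noindent\emph{The first pair.}
Every element of $B_r$, for $r$ small, is a product of at most $C$ matrices $E_{ij}(s)$ with $|s|\le C\sqrt r$. This follows from Gaussian elimination, the diagonal part being handled by the $2\times2$ identity
\[
E_{12}(a)E_{21}(b)=E_{21}(b/\lambda)\,{\rm diag}(\lambda,1/\lambda)\,E_{12}(a/\lambda),\qquad\lambda=1+ab.
\]
Hence \eqref{eKey} gives
\begin{align}\label{eFirst}
\omega(r_1)\le C\sqrt{N/L}\;\eta+Ce^{-L}\norm{\nabla v}+N^{-1}\norm v.
\end{align}

\noindent\emph{The second pair.}
Let $\rho$ be a fixed negative power of $\log N$. We claim that there is $A=A(d)$ with the following property. For $0<\delta\le\eps$, every $g\in B_\rho$ is within $\delta$ of $\bar w$ for some word $w$ in the $h_{ij}^{\pm1}$ of length at most $C(\rho/\eps)\log^A(1/\delta)$.

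First write $g=\prod_{ij}\exp(x_{ij}e_ie_j^\top)$ with $|x_{ij}|\le C\rho$, using coordinates of the second kind on $G^+$. We have $h_{ij}=\exp(t_{ij}e_ie_j^\top+O(\eps^2))$. Replacing each factor by $h_{ij}$ raised to the integer nearest to $x_{ij}/t_{ij}$ gives accuracy $C\eps$ with length $C\rho/\eps$.

Now suppose that an accuracy $\delta\le C\eps$ is attained throughout $B_\rho$ with length $l$. Write $\bar w^{-1}g=e^Z$, so that $|Z|\le C\delta$. The traceless matrices have a basis of Lie brackets. Thus $Z=\sum_{a=1}^q(V_aW_a-W_aV_a)$ with $V_a,W_a$ traceless and of norm at most $C\sqrt\delta\le\rho$. Approximate $e^{V_a}$ and $e^{W_a}$ within $\delta$ by normalized words of length at most $l$. The product of the $q$ group commutators of these words is $e^Z+O(\delta^{3/2})$. So accuracy $\delta^{4/3}$ is attained with length $(4q+1)l$, and iteration proves the claim.

For $|s|\le c\rho^2$, the matrix $E_{ij}(s)$ is the commutator of a diagonal and an elementary matrix, both in $B_\rho$. Apply the claim to these two matrices with $\delta=cr_1$. Since $[w,w']=[\bar w,\bar w']$, we obtain $E_{ij}(s)\in[w,w']B_{r_1}$. Therefore
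\[
\omega(c\rho^4)\le C(\rho/\eps)(\log N)^{10A}\,\eta+C\omega(r_1).
\]
With $\rho=(\log N)^{-10A-7}$, this and \eqref{eFirst} give \eqref{eGap} for the second pair.

\head{The general case}\label{sGeneral}
Here we prove \eqref{eKey} with $L=N^{1/3}(\log N)^{-4}$, for any $d\ge2$. We use the following real version of Konyagin's lemma, which is proved in the Appendix.

\begin{lemma}\label{lArith}
There is $a_0<1$ with the following property. Let $a_0<a<1$, let $x$ be real with $\log|x|\ge\log^8\frac1{1-a}$, and put $k=\lceil2\log_2|x|\rceil$. Then, for every integer $n\ge2k\log^5k$,
\[
\sum_{l=0}^n\tn{a^lx}^2\ge\frac1{4k+4}.
\]
\end{lemma}

Fix $i\ne j$. Write $\pi(U_j(sy_{ij}))=e^{2\pi\ii s\Xi}$ with $\Xi$ self-adjoint, and let $\nu$ be the spectral measure of $\Xi$ in the vector $v$. Let $a$ be the smaller of $a_{jj}^{\pm1}$, so that $1-a$ is of exact order $\eps$, and let $V=\pi(h_{jj}^{\pm1})$ with the corresponding sign. By \eqref{eDil}, \eqref{eCom} and $|e^{2\pi\ii x}-1|\ge4\tn x$,
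\begin{align}\label{eAffine}
V^{-1}F(\Xi)V=F(a\Xi),\qquad\norm{Vv-v}\le C\eta,\qquad\int\tn x^2\,d\nu\le C\eta^2
\end{align}
for all bounded Borel functions $F$.

Put $\Lambda=\exp(\log^8N)$, ${\cal B}=\{x:\Lambda\le|x|\le e^L\}$ and $n=\lfloor L\log^5N\rfloor$. For $x\in{\cal B}$, Lemma \ref{lArith} applies with $k\le3L$, and gives $\sum_{l=0}^n\tn{a^lx}^2\ge1/n$. Define
\[
w_l(x)=\tn{a^lx}\Big(\sum_{l'=0}^n\tn{a^{l'}x}^2\Big)^{-1/2}\qquad(0\le l\le n)
\]
on ${\cal B}$, and $w_l=0$ elsewhere. Then $\sum_lw_l^2={\bf 1}_{\cal B}$ and $w_l(a^{-l}x)\le\sqrt n\,\tn x$.

In the $l$th term of $\nu({\cal B})=\sum_l\norm{w_l(\Xi)v}^2$ we substitute
\[
v=V^{-l}v+\sum_{p=0}^{l-1}V^{-p}(v-V^{-1}v).
\]
Minkowski's inequality, $\sum_lw_l^2\le1$ and \eqref{eAffine} yield
\[
\nu({\cal B})^{1/2}\le\Big(\sum_{l=0}^n\norm{w_l(a^{-l}\Xi)v}^2\Big)^{1/2}+n\norm{v-V^{-1}v}\le Cn\eta.
\]
Also $\nu(|x|>e^L)^{1/2}\le e^{-L}\norm{\Xi v}\le Ce^{-L}\norm{\nabla v}$. Splitting the spectrum into three parts, we find
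\[
\ell(U_j(sy_{ij}))\le2\pi|s|\Lambda\norm v+Cn\eta+Ce^{-L}\norm{\nabla v}.
\]
By \eqref{eCom}, the vector $e_i$ is a linear combination of the $y_{i'j}$, $i'\ne j$, with coefficients $O(\eps^{-2})$. Since $n\le\sqrt{N/L}$, this proves \eqref{eKey}.

\head{The case $d\ge3$ with an atom}\label{sAtom}
We now prove \eqref{eKey} with $L=N$. All elements of the matrix $X$ in \eqref{eGen} equal $\alpha$. So all $t_{ij}$ have a common value $t$, and
\[
b_i=e_i-\beta\sum_le_l,\qquad\beta=\frac{\eps\alpha}{1+d\eps\alpha}.
\]

\noindent\emph{Elementary matrices.}
Fix $j$ and put $\bar e=\sum_{i\ne j}e_i$. For $i\ne j$, equations \eqref{eDil} and \eqref{eCom} become
\[
a_{jj}-1=t(1-\beta),\qquad a_{ij}-1=-t\beta,\qquad y_{ij}=t^2\big((1-\beta)e_i-\beta\bar e\big).
\]
The property $\ell(U_j(y))\le C\eta$ survives, with a larger $C$, under sums, differences and multiplication of $y$ by any of the numbers $a_{jj},a_{ij}$. It therefore survives multiplication by $t\beta$ and by $t$. Since $\sum_{i\ne j}y_{ij}=t^2(1-d\beta)\bar e$, we have
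\[
(t-dt\beta)\,y_{ij}+t\beta\sum_{i'\ne j}y_{i'j}=\kappa e_i,\qquad\kappa=t^3(1-\beta)(1-d\beta).
\]
The number $|\kappa|$ is of exact order $\eps^3$. As $d\ge3$, we also have $E_{ij}(\kappa^2)=[E_{il}(\kappa),E_{lj}(\kappa)]$ for a third index $l$. Thus
\begin{align}\label{eCheap}
\ell(E_{ij}(\kappa))+\ell(E_{ij}(\kappa^2))\le C\eta\qquad\text{for all }i\ne j.
\end{align}

\noindent\emph{An index for frequencies.}
Put $\theta_k=2^{-k-8}$. For real $x$, let $I(x)$ be the least $k\ge1$ with $\tn{\kappa^kx}>\theta_k$, and put $I(x)=\infty$ if there is none. Then
\begin{align}\label{eInfinite}
I(x)=\infty\quad\Longrightarrow\quad|x|\le\exp(C\log^2N).
\end{align}
Indeed, let $k\ge1$ be least with $|\kappa^kx|\le\frac12$. If $k\ge2$, then $|\kappa|/2<|\kappa^kx|=\tn{\kappa^kx}\le\theta_k$. So in all cases $k\le\log_2(1/|\kappa|)$, and $|x|\le|\kappa|^{-k}$.

Let $p=n\kappa+n'\kappa^2$, where $n$ and $n'$ are independent and uniform on the integers $0\le n<12$ and $0\le n'<156$.

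\begin{lemma}\label{lPing}
If $3\le I(y)<\infty$ and $x$ is any real number, then the probability that $I(x+py)\ge I(y)$ is at most $4/9$.
\end{lemma}

\noindent\emph{Proof.}
We begin with a count. Let $b$ be a positive integer, let $0<4b\theta\le\frac12$, and let $\tn z>\theta$. Then, for any real $z_0$, at most two thirds of the integers $0\le n<6b$ satisfy $\tn{z_0+nz}\le b\theta$.

To see this, let $l\le2b$ be the least positive integer with $l\tn z>2b\theta$. Either $l=1$ or $l\tn z\le4b\theta\le\frac12$, and in both cases $\tn{lz}>2b\theta$. So $n$ and $n+l$ cannot both qualify, and the number that qualify is at most $(6b+l)/2\le4b$.

Now put $k=I(y)$, $z=\kappa^ky$ and $\theta=\theta_k$. Then $\tn z>\theta$ and $\tn{\kappa^{k-1}y}\le2\theta$. If $I(x+py)\ge k$, the conditions at indices $k-2$ and $k-1$ imply
\begin{align*}
\tn{\kappa^{k-2}x+n'z}&\le4\theta+11\cdot2\theta=26\theta,\\
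\tn{\kappa^{k-1}x+n'\kappa z+nz}&\le2\theta.
\end{align*}
The first condition involves only $n'$, and has probability at most $2/3$ by the count with $b=26$. Given $n'$, the second has probability at most $2/3$ by the count with $b=2$. \hfill$\square$

\noindent\emph{The spectral measure.}
By permuting indices, it suffices to treat $E_{13}$. The matrices $E_{13}(s)E_{23}(s')$ form a group isomorphic to $\R^2$, so
\[
\pi(E_{13}(s)E_{23}(s'))=\int e^{2\pi\ii(sx+s'y)}\,d\Pi(x,y)
\]
for a projection-valued measure $\Pi$. Put $\nu({\cal A})=\norm{\Pi({\cal A})v}^2$. Conjugation by $E_{21}(p)$ sends $(s,s')$ to $(s,s'+ps)$. It therefore sends $\Pi({\cal A})$ to $\Pi({\cal A}_p)$, where ${\cal A}_p=\{(x,y):(x+py,y)\in{\cal A}\}$. By \eqref{eCheap},
\begin{align}\label{eAlmost}
\nu({\cal A})^{1/2}\le\nu({\cal A}_p)^{1/2}+C\eta
\end{align}
for each possible value of $p$. Now take
\[
\Omega=\{\min(I(x),I(y))<\infty\},\qquad{\cal A}=\{3\le I(y)<\infty,\ I(x)\ge I(y)\}.
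\]
Each ${\cal A}_p$ lies in $\Omega$, and by Lemma \ref{lPing} the average of $\nu({\cal A}_p)$ over $p$ is at most $\frac49\nu(\Omega)$. Averaging \eqref{eAlmost} gives
\[
\nu({\cal A})^{1/2}\le\tfrac23\,\nu(\Omega)^{1/2}+C\eta.
\]
Using $E_{12}(p)$, we obtain the same bound for the set ${\cal A}'$ in which $x$ and $y$ are interchanged.

At every point of $\Omega$ outside ${\cal A}\cup{\cal A}'$, one of $I(x),I(y)$ is at most $2$. By \eqref{eCheap} and Chebyshev's inequality, these points have total mass at most $C\eta^2$. Consequently
\[
\nu(\Omega)^{1/2}\le\tfrac{2\sqrt2}3\,\nu(\Omega)^{1/2}+C\eta.
\]
Since $2\sqrt2<3$, we conclude that $\nu(\Omega)\le C\eta^2$. Together with \eqref{eInfinite}, this gives
\[
\ell(E_{13}(s))\le C\eta+2\pi|s|\exp(C\log^2N)\norm v.
\]
This proves \eqref{eKey}, and completes the proof of Proposition \ref{pGap}.

\head{The local expansion}\label{sLocal}
We apply Proposition \ref{pGap} to multiples of the unitary representation on $L^2(G)$ given by
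\[
\pi(h)f(g)=(\det h)^{\ii\vartheta}f(g\bar h).
\]
For this representation,
\[
T^Nf(g)=\E\big[(\det Y_N)^{\ii\vartheta}f(g\bar Y_N)\big].
\]
The operator $T$ preserves $C_c^\infty(G)$ and is a contraction in $L^1$ and in $L^\infty$. All constants below are independent of $\vartheta$.

Let $J_kf$ be the vector of all left-invariant derivatives $Z_{a_1}\cdots Z_{a_l}f$ with $0\le l\le k$, and put $\norm f_{H^k}=\norm{J_kf}_2$. The local Sobolev inequality and left invariance give $\norm{J_kf}_\infty\le C\norm f_{H^{k+q}}$. Let $\phi_r$ be a smooth probability density supported in $B_r$ whose derivatives of order $l$ are $O(r^{-l-q})$. We write $\pi(\phi_r)f(g)=\int f(ga)\phi_r(a)\,da$.

\begin{proposition}\label{pSmooth}
There is $c_1>0$, independent of $k$, such that for every $k$, all large $N$, all $\lfloor N/2\rfloor\le n\le N$ and all $f\in C_c^\infty(G)$,
\begin{align}\label{eSmooth}
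\norm{T^nf}_{H^k}\le C(\log N)^C\norm f_1+Ce^{-c_1L}\norm f_{H^{k+1}}.
\end{align}
\end{proposition}

\noindent\emph{Proof.}
Put $v=J_kf$, and define $\eta$ and $\omega$ from this vector. Since $d\pi(Z)\pi(h)=\pi(h)\,d\pi(h^{-1}Zh)$, we have $J_k\pi(h)f=R(h)\pi(h)v$ for a matrix $R(h)$ which is smooth in $h$. Write $R(1+\eps X)=1+\eps R'(X)+O(\eps^2)$, where $R'$ is linear and hence has mean zero. Then
\[
J_kTf=Tv+\eps\,\E\big[R'(X)\big(\pi(1+\eps X)v-Tv\big)\big]+O(\eps^2\norm v).
\]
The middle term has norm at most $C\eps\eta$, and $\norm{Tv}^2=\norm v^2-\eta^2$. Squaring gives
\begin{align}\label{eStep}
\norm{Tf}_{H^k}^2\le(1+C\eps^2)\norm f_{H^k}^2-\tfrac12\eta^2.
\end{align}
In particular, $T^n$ is bounded on each $H^k$, uniformly for $n\le N$.

Next, $\norm{v-\pi(\phi_r)v}\le\omega(r)$. Integration by parts and Young's inequality give $\norm{\pi(\phi_r)v}\le Cr^{-k-q}\norm f_1$. For either pair $(K,r)$ in Proposition \ref{pGap}, we thus have
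\[
\tfrac34\norm v\le K\eta+\Delta,\qquad\Delta=Ce^{-L}\norm f_{H^{k+1}}+Cr^{-k-q}\norm f_1.
\]
It follows that $\eta^2\ge(\frac14\norm v^2-\Delta^2)/K^2$. Since $K\eps\to0$, inequality \eqref{eStep} becomes
\[
\norm{Tf}_{H^k}^2\le\Big(1-\frac1{16K^2}\Big)\norm f_{H^k}^2+\frac{\Delta^2}{2K^2}.
\]
Replacing $f$ by $T^nf$, $n\le N$, increases $\Delta$ by at most a constant factor. So for $N/5\le n\le N$,
\begin{align}\label{eIter}
\norm{T^nf}_{H^k}\le e^{-N/(160K^2)}\norm f_{H^k}+C\Delta.
\end{align}

Split the $n$ steps in \eqref{eSmooth} into two blocks of at least $N/5$ steps each. On the first block use $(K_1,r_1)$. This gives the bound
\[
Ce^{-c_1L}\norm f_{H^{k+1}}+C\exp\big((k+q)\log^{10}N\big)\norm f_1,
\]
where $c_1\le1$ depends only on the constant in $K_1$. On the second block use $(K_2,r_2)$. The exponential factor in \eqref{eIter} is then $\exp(-\frac1{160}\log^{12}N)$, which absorbs the large coefficient above. Finally, $r_2^{-k-q}$ is a power of $\log N$. \hfill$\square$

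\noindent\emph{Proof of Theorem \ref{tMain}.}
Fix $m$. Suppose first that $f\in C_c^\infty(G)$ satisfies
\begin{align}\label{eAdm}
\norm f_1\le2,\qquad\norm f_{H^{q+2}}\le e^{c_1L}.
\end{align}
We shall show that
\begin{align}\label{eFunc}
\Big\|T^Nf-\sum_{j=0}^m\eps^j\pi(\P_j)f\Big\|_\infty\le C(1+|\vartheta|)^C\eps^{m+1},
\end{align}
where $\pi(\P_j)=\int\pi(Y)\P_j(Y)\,dY$. Integrating out the determinant, we may write
\[
\pi(\P_j)f(g)=\int f(b)\,p_j(g^{-1}b)\,db.
\]
Since $\P_j\in{\cal S}$, the function $p_j$ and all its invariant derivatives are bounded, uniformly in $\vartheta$. Hence
\begin{align}\label{eTerms}
\norm{J_l\pi(\P_j)f}_\infty\le C\norm f_1.
\end{align}
It therefore suffices to bound
\[
\Phi=T^Nf-\sum_{j=0}^{m+1}\eps^j\pi(\P_j)f=\pi(\sigma_{m+1})f.
\]

We first show that $\Phi$ is smooth up to a negligible error. By Proposition \ref{pSmooth} with $k=q+1$, the function $f_1=T^{\lfloor N/2\rfloor}f$ has first derivatives bounded by $N$. Put $f_2=\pi(\phi_r)f_1$ with $r=N^{-m-2}$. Then $\norm{f_1-f_2}_\infty\le CN^{-m-1}$ and $\norm{f_2}_1\le2$. Moreover, each Sobolev norm of $f_2$ is bounded by a power of $N$. Apply Proposition \ref{pSmooth} to $T^{\lceil N/2\rceil}f_2$, now with any $k$, and use \eqref{eTerms}. We obtain $\Phi=\Phi_1+\Phi_2$, where for each fixed $l$
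\begin{align}\label{eSplit}
\norm{J_l\Phi_1}_\infty\le C(\log N)^C,\qquad\norm{\Phi_2}_\infty\le C\eps^{m+1}.
\end{align}

Let $k$ be the order of differentiation in \eqref{eWeak} for $M=m+1$. Put $\rho=\eps^{1/(k+q)}$ and $l=(m+2)(k+q)$. Choose a smooth function $\psi_0$, supported in the unit ball of the traceless matrices, with integral one and with vanishing moments of orders $1,\dots,l-1$. Let $\psi(a)\,da$ be the image of $\rho^{-q}\psi_0(Z/\rho)\,dZ$ under the exponential map. Then $\norm\psi_1\le C$ and $\norm{J_k\psi}_\infty\le C\rho^{-k-q}=C/\eps$. Since $\rho^l=\eps^{m+2}$, Taylor's formula and \eqref{eSplit} give
\[
\Phi(g)=\int\Phi(ga)\psi(a)\,da+O(\eps^{m+1}).
\]
As $G$ is unimodular, the integral equals
\[
\int f(b)\,\sigma_{m+1}(F_{g^{-1}b})\,db,\qquad F_a(Y)=(\det Y)^{\ii\vartheta}\,\psi(a\bar Y^{-1}).
\]
Replacing $\bar Y$ by $\bar Ye^Z$ multiplies the argument of $\psi$ on the right by $\exp(-YZY^{-1})$. Derivatives in $Y$ thus become left-invariant derivatives of $\psi$, with coefficients bounded by powers of $\varrho(Y)$. So for some $p$, uniformly in $a\in G$,
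\[
|F_a|_{k,p}\le C(1+|\vartheta|)^k/\eps.
\]
By \eqref{eWeak}, the integral is $O((1+|\vartheta|)^k\eps^{m+1})$. This proves \eqref{eFunc}.

It remains to pass to $f={\bf 1}_{B_\delta}/|B_\delta|$. Use smooth radial cutoffs in exponential coordinates, with transition layers of width $\delta\eps^{m+1}$. They give functions $0\le f^-\le f\le f^+$ with
\[
\norm{f^+-f^-}_1\le C\eps^{m+1},\qquad\norm{f^\pm}_{H^{q+2}}\le C(\delta\eps^{m+1})^{-2q-2}.
\]
Put $c_0=c_1/(4q+4)$. If $\delta\ge e^{-c_0L}$, then both $f^-$ and $f^+-f^-$ satisfy \eqref{eAdm}. Writing $T_0$ for $T$ at $\vartheta=0$, we obtain from \eqref{eFunc} and \eqref{eTerms}
\[
|T^N(f-f^-)|\le T_0^N(f^+-f^-)\le C\eps^{m+1}.
\]
Likewise $|\pi(\P_j)(f-f^-)|\le C\eps^{m+1}$. So \eqref{eFunc} holds for $f$, and its value at $g^{-1}$ is \eqref{eMain}.

Finally, let the distribution have an atom of mass $p_0$. With probability $p_0^{d^2N}$, all elements of all the $X_n$ equal that atom. Hence $\bar Y_N$ has an atom of at least this mass. If $qC>d^2\log(1/p_0)$ and $\delta=e^{-CN}$, then $p_0^{d^2N}/|B_\delta|\to\infty$. The sum in \eqref{eMain}, on the other hand, is $O(|B_\delta|)$. \hfill$\square$

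\head{Conclusions}\label{sConclusions}
The diffusion limit and its corrections describe the normalized finite product on scales below every power of $1/N$, for every bounded distribution of the elements with mean zero and variance one. One consequence concerns a fixed bounded set ${\cal A}\subset G$ with piecewise smooth boundary. Take $\vartheta=0$ and $\delta=\eps^{m+1}$ in \eqref{eMain}, and integrate over $g$ in ${\cal A}B_\delta$ and in $\{g:gB_\delta\subset{\cal A}\}$. The resulting upper and lower bounds give
\[
{\rm Prob}(\bar Y_N\in{\cal A})=\sum_{j=0}^m\eps^j\int_{\bar Y\in{\cal A}}\P_j(Y)\,dY+O(\eps^{m+1}).
\]
For random signs, the limiting probability is thus correct to $O(1/N)$, with none of the lattice terms of order $N^{-1/2}$ that occur for sums.

For $d\ge3$ and a distribution with an atom, the smallest admissible radius is $e^{-\Theta(N)}$, whatever the arithmetic nature of $\tau$ and of the matrix elements. For $d=2$, and for distributions without atoms, we have proved only the stretched exponential range, and we do not claim that its exponent $1/3$ is optimal.

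\head{Appendix}
We prove Lemma \ref{lArith}. The method is Konyagin's \cite{Konyagin}, who worked with residues modulo a prime. In the real setting roots of unity need a separate argument. We use two published results.

\begin{itemize}
\item Dobrowolski \cite{Dob}: a nonzero algebraic integer of degree at most $k$, $k\ge3$, which is not a root of unity has Mahler measure satisfying $\log M\ge c(\log k)^{-3}$, with $c$ absolute.
\item Erd\H os and Tur\'an \cite{ET}: let a polynomial of degree at most $k$ have coefficients $0,\pm1$ and nonzero constant term. Then the number of its roots in any sector differs from the uniform share by $O(\sqrt{k\log k})$. In particular, every root has multiplicity $O(\sqrt{k\log k})$.
\end{itemize}

By taking $a_0$ close to $1$ we may assume that $k$ is large. Suppose that the lemma fails. Write $a^lx=m_l+r_l$ with $m_l$ an integer and $\sum_{l\le n}r_l^2<1/(4k+4)$. Put $P=\lfloor\log^5k\rfloor$.

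For each $1\le p\le P$, the $2^{k+1}$ subset sums of $1,a^p,\dots,a^{kp}$ lie in $[0,k+1]$, so two of them differ by at most $(k+1)2^{-k}$. Since $|x|\le2^{k/2}$, there is a nonzero polynomial $R_p$ of degree at most $k$, with coefficients $0,\pm1$, such that $|xR_p(a^p)|<\frac12$.

Define a linear functional on rational polynomials of degree at most $n$ by $\lambda(z^l)=m_l$. Whenever $z^lR_p(z^p)$ has degree at most $n$, its image under $\lambda$ is an integer. By the Cauchy--Schwarz inequality, this integer has absolute value less than $\frac12+\frac12$. It is therefore zero.

Let $Q$ be the monic greatest common divisor of the polynomials $R_p(z^p)$, $1\le p\le P$. It divides $R_1$, so it has integer coefficients and degree at most $k$. Write $Q=\sum_pW_p(z)R_p(z^p)$ with rational polynomials $W_p$. After reducing the $W_p$ with $p\ge2$ modulo $R_1$, and changing $W_1$ accordingly, every term has degree at most $(P+1)k\le n$. Hence $\lambda(Q)=0$, and
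\begin{align}\label{eQ}
|x\,Q(a)|\le\norm Q_1,
\end{align}
where $\norm Q_1$ is the sum of the absolute values of the coefficients.

Next we show that every nonzero root $\zeta$ of $Q$ is a root of unity. It is an algebraic integer of degree at most $k$. For a positive integer $p$, let $e_p$ be the number of conjugates $\zeta'$ of $\zeta$ with $\zeta'^p=\zeta^p$. Thus $e_p=[{\mathbb Q}(\zeta):{\mathbb Q}(\zeta^p)]$, and this number is unchanged if $\zeta$ is replaced by a conjugate. For coprime $p,p'$, distinct conjugates with equal $p$th powers have distinct $p'$th powers. It follows that $e_{pp'}\ge e_pe_{p'}$, so at most $\log_2k$ primes have $e_p>1$.

There is therefore a prime $p\in[P/2,P]$ with $e_p=1$. Since $\zeta^p$ is a root of $R_p$,
\[
M(\zeta)^p=M(\zeta^p)\le M(R_p)\le k+1.
\]
So $\log M(\zeta)=O(\log^{-4}k)$, and Dobrowolski's theorem shows that $\zeta$ is a root of unity.

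Thus $Q=z^{s_0}\prod_{w\ge1}\Phi_w^{s_w}$, where $\Phi_w$ is the $w$th cyclotomic polynomial, of degree $\varphi(w)$. We have $w\le2\varphi(w)^2$, and $s_w=O(\sqrt{k\log k})$ for $w\ge1$ because $Q$ divides $R_1$. There are at most $2k^{1/3}$ indices with $\varphi(w)\le k^{1/6}$. The remaining factors number at most $k^{5/6}$, counted with multiplicity. Hence $\sum_{w\ge1}s_w\le k^{5/6+o(1)}$.

Let $D(w)$ be the number of divisors of $w$. For the indices that occur, $w\le2k^2$ and so $D(w)\le k^{o(1)}$. By M\"obius inversion, $\pm\Phi_w$ is a product of at most $D(w)$ factors $(1-z^e)^{\pm1}$. Truncating the power series of these factors at degree $w$ gives $\norm{\Phi_w}_1\le(w+1)^{D(w)}$. Evaluating them at $a$ gives $|\Phi_w(a)|\ge(1-a)^{D(w)}$. Since $\log\frac1{1-a}\le k^{1/8}$, inequality \eqref{eQ} implies
\[
\frac k3\le\log|x|\le k\log\frac1a+\sum_{w\ge1}s_wD(w)\log\frac{w+1}{1-a}
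\le k\log\frac1a+k^{23/24+o(1)}.
\]
This is impossible when $a_0$ is close enough to $1$. \hfill$\square$

\end{document}
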